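# Exact Answers Compose: Query Auditing for Convex Aggregates of Correlated Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many average queries a database can answer exactly before a secret aggregate, such as its maximum, is partially disclosed. The records are jointly Gaussian with a known mean and an arbitrary known nonsingular covariance, and the aggregate is convex. We prove a composition theorem. If no single weighted query changes the probability of a convex event by more than $\varepsilon$ in expectation, then $T$ adaptive weighted queries change it by $O(\varepsilon(T+\log^3(1/\varepsilon)))$. The bound is independent of the number of records, and the resulting budget of order $1/\varepsilon$ cannot be improved in general. We also construct one polynomial-time attacker that, up to any fixed additive error, learns as much about the aggregate as the best $T$-query attacker. It uses $O(T^2)$ weighted queries, and $O(T\min\{T,\log n\})$ for the maximum of $n$ records. This gives a simulatable auditor whose query budget is optimal up to the same overhead and error.

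**Keywords:** Privacy, query auditing, simulatable auditor, composition, convex influence, statistical database.

## 1 Introduction

A query auditor either answers a query exactly or denies it. Thong and Buttyán [17] proposed auditing in which the secret is an aggregate of the database. In their application, a patient's device reports averages of sensor readings but must hide the peak reading. Their partial disclosure auditor assumes independent records and tests each query when it arrives. It comes with no bound on how many queries will be answered.

This leaves a basic question open: how many queries is it safe to answer? Sensor readings are correlated, and each query may depend on all earlier answers, so there are too many attacks to examine one by one. Differential privacy handles this difficulty with composition theorems. For exact answers, composition fails in general: two queries can reveal a secret about which every single query says almost nothing.

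We show that this failure cannot occur when the prior is Gaussian and the secret is convex. Convex secrets include the maximum, the range, the sample variance, the peak of a moving average and every norm. The minimum is covered by a change of sign. We obtain three results.

1. **Composition.** The first two moments of a convex event bound what any adaptive attacker can learn about it (Theorem 1). Consequently, if every single weighted query has advantage at most $\varepsilon$, then order $1/\varepsilon$ adaptive queries are needed for a constant advantage (Theorem 2). This is tight.
2. **A universal attacker.** For any fixed additive error, one efficient attacker matches every $T$-query attacker using $O(T^2)$ weighted queries. For the maximum, $O(T\log n)$ also suffice (Theorem 3).
3. **An auditor with a utility guarantee.** Simulating that attacker yields a safe query budget, together with an attack showing that the budget cannot be much larger (Theorem 4).

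The safety guarantees hold for all weighted queries, and hence for plain averages. The matching attack can use plain averages at the cost of a further logarithmic factor. Our model allows arbitrary correlations and more general secrets than [17], but it does not cover all log-concave priors.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 gives the results and their proofs.

## 2 Query Auditing Problems

The database is $x=\mu+\Sigma^{1/2}g\in\mathbb R^n$, where $g$ has the standard Gaussian law $\gamma$. The mean $\mu$ and the nonsingular covariance $\Sigma$ are public.

The secret is $f(x)$. Throughout, $f$ is continuous, its sublevel sets are convex, and the distribution function $F$ of $f(x)$ is continuous. Thus $K_z=\{g:f(x)\le z\}$ is closed and convex.

A *weighted query* returns $\langle w,x\rangle$ for a chosen $w\in\mathbb R^n$. An AVG query returns the average of a chosen subset of records. An *attacker* is any measurable, randomized, adaptive querying strategy. Its *view* consists of its coins and the answers. We assume $1\le T\le n$ when bounding $T$-query attackers.

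A weighted query is equivalent to a query $\langle u,g\rangle$. By Gram–Schmidt, we may take the successive directions $u_1,u_2,\dots$ to be orthonormal. Rotation invariance and induction show that each answer $a_t$ is standard normal given the past. They also show that, given the view,

$$g=Ua+\xi. \tag{1}$$

Here $U$ has the queried directions as columns, and $\xi$ is standard Gaussian on their orthogonal complement $V$.

**Definition 1.** The *advantage* of an attacker on a set $K$ is
$$\mathbb E\,\big|\Pr[g\in K\mid \text{view}]-\gamma(K)\big|.$$
Its *leakage* on $f$ is $\mathbb E\Delta$, where
$$\Delta=\sup_z\big|\Pr[f(x)\le z\mid\text{view}]-F(z)\big|.$$
We write $\mathrm{Adv}_K(T)$ and $\mathrm{Leak}(T)$ for the suprema over attackers making at most $T$ weighted queries.

By Jensen's inequality, extra queries never decrease either quantity. If $z_1,\dots,z_k$ cut the line into intervals of prior probability at most $\zeta$, then monotonicity of distribution functions gives

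$$\Delta\le\zeta+\max_j\big|\Pr[K_{z_j}\mid\text{view}]-\gamma(K_{z_j})\big|. \tag{2}$$

The next definition follows [10, 17], with no limit on the number of rounds.

**Definition 2.** A *$(\lambda,\omega)$-breach* occurs if, for some interval $J$ with $\Pr[f(x)\in J]\ge1/\omega$, conditioning on the answered equations multiplies this probability by a factor outside $[1/(1+\lambda),1+\lambda]$. An auditor is *$(\lambda,\delta,\omega)$-private* if every attacker causes a breach with probability at most $\delta$. It is *simulatable* if its decisions depend only on the prior, the queries, the past answers and its own coins.

Our bounds are stated in terms of the following moments.

**Definition 3.** For $K\subseteq\mathbb R^n$, let
$$b(K)=\mathbb E[1_K(g)\,g],\qquad M(K)=\mathbb E[1_K(g)(I-gg^{\top})].$$
Let $S_T(K)$ be the sum of the positive eigenvalues among the $T$ largest eigenvalues of $M(K)$. Let $\mathrm{Inf}(K)=\operatorname{tr}M(K)$.

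In running times, real arithmetic operations, Gaussian samples and evaluations of $f$ have unit cost.

## 3 Related Works

Simulatable auditing and partial disclosure were introduced by Kenthapadi, Mishra and Nissim [10]. Thong and Buttyán [17] adapted them to a secret maximum, and we reuse the reduction to finitely many quantiles from these papers. Nabar et al. [14] studied the utility of sum auditing when individual records are protected against full disclosure.

Noiseless privacy [1] and Pufferfish privacy [11] also rely on randomness in the data. Neither has a general composition theorem.

The closest mathematical work is that of De, Nadimpalli and Servedio [7]. Up to normalization, $u^\top M(K)u$ is their *convex influence* of the direction $u$. For symmetric convex sets they prove a Poincaré inequality, which corresponds to the case $T=n$ of Theorem 1. They also bound the total influence of polytopes [8], and we recall that bound in Lemma 4.

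Theorem 1 is an analogue, for convex influences and linear queries, of the decision tree inequality of O'Donnell, Saks, Schramm and Servedio [15]. We know of no earlier such analogue. Its proof uses averaging of tangent planes, as in Fradelizi's bound on the maximum of a log-concave function [9]. It also combines an inradius bound with isoperimetry, as in [7].

Blanc, Lange and Tan [2, 3] used the inequality of [15] to show that greedily querying influential *coordinates* of a Boolean function is competitive. Their overheads are quadratic or proportional to the total influence. Section 4.2 follows their plan, with Theorem 1 supplying what is needed for arbitrary linear queries.

## 4 Our contributions

We first collect the published facts that we use.

**Lemma 1.**

1. *Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa; see [4]).*
2. *If a random vector has a log-concave density with respect to $\gamma$, then its covariance is at most $I$ [4].*
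3. *A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [13].*
4. *For smooth integrable $L$, $\int|L-\int L\,d\gamma|\,d\gamma\le\sqrt{\pi/2}\int|\nabla L|\,d\gamma$ [16].*
5. *An intersection of $r\ge2$ halfspaces has Gaussian surface area at most $\sqrt{2\ln r}+2$ (Nazarov; see [5, 12]).*

### 4.1 Composition of exact answers

The main step is a bound on the likelihood ratio that holds for *every* vector of answers. Such a bound remains valid when the queries are chosen adaptively.

**Lemma 2.** *Let $Y\in\mathbb R^T$ have a log-concave density $L$ with respect to the standard Gaussian measure. Let $m=\mathbb EY$ and $D=T-\operatorname{tr}\operatorname{Cov}(Y)$. Then for every $y\in\mathbb R^T$,*
$$(1-9D)\,L(y)\le \exp\big(\langle m,y\rangle-|m|^2/2\big).$$

*Proof.* Lemma 1(2) gives $D\ge0$, and we may assume $D<1/9$.

*Reductions.* The vector $Y-m$ has the log-concave density $L(y+m)e^{-\langle m,y\rangle-|m|^2/2}$. So it suffices to prove $(1-9D)\sup L\le1$ when $m=0$.

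Let $G$ be an independent standard Gaussian and $0<s<1$. The vector $\sqrt{1-s}\,Y+\sqrt s\,G$ is centered, its parameter is $(1-s)D$, and its density is
$$L_s(y)=\mathbb E\,L(\sqrt{1-s}\,y+\sqrt s\,G).$$
This function is smooth, positive and log-concave. By Fatou's lemma, $\liminf_{s\to0}L_s\ge L$ in the interior of the support of $L$. By log-concavity, the supremum of $L$ equals its supremum over that interior.

We may therefore replace $L$ by $L_s$ and write $L=e^{-W}$, with $W$ smooth and convex. The Lebesgue density of $Y$ is now a Gaussian convolution, so integration by parts is valid. It gives

$$\mathbb E\nabla W(Y)=-\mathbb EY=0,\qquad \mathbb E\langle\nabla W(Y),Y\rangle=T-\mathbb E|Y|^2=D. \tag{3}$$

*Step 1: $W(Y)$ is close to the infimum of $W$.* For every $y$, convexity gives

$$W(y)\ge W(Y)+\langle\nabla W(Y),y-Y\rangle. \tag{4}$$

Taking expectations and using (3), we get $W(y)\ge\mathbb EW(Y)-D$. Hence $w_*=\inf W$ is finite and

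$$\mathbb E[W(Y)-w_*]\le D. \tag{5}$$

*Step 2: $W$ is close to its infimum on a ball.* Consider the convex set
$$\mathcal Z=\{\mathbb E[\psi(Y)Y]:\ 0\le\psi\le2,\ \mathbb E\psi(Y)=1\}.$$
Jensen's inequality and (5) give $W\le w_*+2D$ on $\mathcal Z$, and hence on its closure.

Fix a unit vector $v$, and let $c$ be the median of $\langle v,Y\rangle$. Take $\psi=2\cdot1\{\langle v,Y\rangle>c\}$. Since $\mathbb EY=0$,
$$\langle v,\mathbb E[\psi(Y)Y]\rangle=\mathbb E|\langle v,Y\rangle-c|.$$
The matrix $I-\operatorname{Cov}(Y)$ is positive semidefinite with trace $D$, so $\langle v,Y\rangle$ has variance at least $1-D$. By Lemma 1(1) and 1(3), its density is at most $1/\sqrt{1-D}$. Therefore
$$\mathbb E|\langle v,Y\rangle-c|\ge\rho:=\tfrac14\sqrt{1-D}.$$
This holds for every $v$, so the closure of $\mathcal Z$ contains the ball of radius $\rho$ about the origin.

*Step 3: $L$ is close to 1.* Apply (4) with $y=\rho\nabla W(Y)/|\nabla W(Y)|$, or with $y=0$ if the gradient vanishes. By Step 2,
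$$\rho|\nabla W(Y)|\le2D+\langle\nabla W(Y),Y\rangle.$$
Thus $\int|\nabla L|\,d\gamma=\mathbb E|\nabla W(Y)|\le3D/\rho$. Lemma 1(4) and $D<1/9$ give
$$\int(L-1)_+\,d\gamma\le\frac12\sqrt{\frac\pi2}\,\frac{12D}{\sqrt{1-D}}\le8D.$$

*Step 4: the supremum.* Let $L_*=\sup L=e^{-w_*}$. By (5) and $e^{-t}\ge1-t$,
$$(1-D)L_*\le\mathbb EL(Y)=1+\int L(L-1)\,d\gamma\le1+8DL_*.$$
Hence $(1-9D)L_*\le1$. □

**Theorem 1.** *For every closed convex $K\subseteq\mathbb R^n$,*
$$\mathrm{Adv}_K(T)\le7\,|b(K)|+18\,S_T(K).$$

*Proof.* Let $p=\gamma(K)$, which we may assume is positive. Conditioned on $K$, the vector $g$ has mean $m=b(K)/p$ and covariance $A$, where
$$I-A=M(K)/p+mm^\top.$$

For any $n\times T$ matrix $U$ with orthonormal columns, put
$$h_U(y)=\Pr[Uy+(I-UU^\top)g\in K].$$
This function is log-concave by Lemma 1(1). Moreover, $h_U/p$ is the density of $U^\top g$ given $g\in K$, with respect to the standard Gaussian measure. That law has mean $U^\top m$, and its parameter in Lemma 2 is
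$$\operatorname{tr}U^\top(I-A)U\le D:=S_T(K)/p+|m|^2.$$
So, for **all** $U$ and **all** $y$,

$$(1-9D)\,h_U(y)/p\le\exp\big(\langle U^\top m,y\rangle-|U^\top m|^2/2\big). \tag{6}$$

Take any attacker and pad it to exactly $T$ orthonormal queries. By (1), its posterior probability of $K$ is $q=h_U(a)$ for the realized $U$ and $a$. Let $R$ be the right side of (6) at this pair. Again by (1),
$$R=\mathbb E\big[e^{\langle m,g\rangle-|m|^2/2}\mid\text{view}\big].$$
Hence $\mathbb E(R-1)_+$ is at most the total variation distance between $N(m,I)$ and $N(0,I)$, which is at most $|m|/\sqrt{2\pi}$.

Inequality (6) says that $q-p\le9Dq+p(R-1)$. Since $\mathbb Eq=p$,
$$\mathbb E|q-p|=2\,\mathbb E(q-p)_+\le18\,S_T(K)+18\,p|m|^2+p|m|.$$
If $|m|\le1/3$, the last two terms total at most $7|b(K)|$. Otherwise $\mathbb E|q-p|\le2p\le6|b(K)|$. □

In particular, suppose a linear decision tree of depth $T$ decides a symmetric convex set of measure $p$. Then $b(K)=0$, so some unit vector $u$ satisfies $u^\top M(K)u\ge p(1-p)/(9T)$.

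We now bound the moments by the advantage of a single query.

**Theorem 2 (Composition).** *There is an absolute constant $C$ with the following property. If $K$ is closed and convex, $0<\varepsilon\le1/10$ and $\mathrm{Adv}_K(1)\le\varepsilon$, then*
$$\mathrm{Adv}_K(T)\le C\,\varepsilon\,\big(T+\ln^3(1/\varepsilon)\big).$$

*Proof.* Write $p=\gamma(K)$, $b=b(K)$, $S=S_T(K)$, $\ell=\ln(1/\varepsilon)$ and $B=7|b|+18S$. By Theorem 1 it suffices to bound $B$, and we may assume $B\ge\varepsilon$.

If $b\ne0$, query the direction of $b$, with answer $a$ and posterior $q$. Hölder's inequality and $|q-p|\le1$ give

$$|b|=\mathbb E[(q-p)a]\le\varepsilon^{1-1/\ell}\|a\|_\ell\le e\,\varepsilon\sqrt\ell. \tag{7}$$

Let $d=\max\{T,\lceil C_0\ell^3\rceil\}$, where $C_0$ is a large constant. Form $Y\in\mathbb R^d$ from the coordinates of $g$ along the eigenvectors counted in $S$, padded with fresh independent standard normals. Put $Z=|Y|^2/d-1$. Then $Z\ge-1$ and
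$$\mathbb E[(1_K-p)(-Z)]=S/d.$$

For fixed $v$, the variable $\cos\langle v,Y\rangle$ is computable from one query and independent coins. Hence $|\mathbb E[(1_K-p)\cos\langle v,Y\rangle]|\le\varepsilon$. Averaging over $v\sim N(0,(2s/d)I)$ turns the cosine into $e^{-s(Z+1)}$, so
$$\big|\mathbb E[(1_K-p)e^{-sZ}]\big|\le e^s\varepsilon\qquad(s>0).$$

By Taylor's theorem,
$$\big|2e^{-z}-\tfrac12e^{-2z}-\tfrac32+z\big|\le5|z|^3\qquad(z\ge-1).$$
Using $s=1$ and $s=2$, and writing $h=\Pr[g\in K\mid Y]$, we obtain
$$S/d\le10\varepsilon+5\,\mathbb E\big[|h-p|\,|Z|^3\big].$$

The vector $Y$ contains at most $T$ real queries, so Theorem 1 gives $\mathbb E|h-p|\le B$. The standard chi-square moment bound gives $\|Z\|_{3\ell}=O(\sqrt{\ell/d})$, since $d\ge\ell$. By Hölder's inequality and $B\ge\varepsilon$,
$$\mathbb E\big[|h-p|\,|Z|^3\big]\le B^{1-1/\ell}\|Z\|_{3\ell}^3=O\big(B(\ell/d)^{3/2}\big).$$
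Thus $18S\le180\,d\varepsilon+O(B\sqrt{\ell^3/d})$. For large enough $C_0$, the last term is at most $B/2$. Together with (7), this gives $B\le14e\,\varepsilon\sqrt\ell+360\,d\varepsilon$. □

If the hypothesis holds for every sublevel set of $f$, then (2) gives
$$\mathrm{Leak}(T)=O\Big(\sqrt{\varepsilon\,(T+\ln^3(1/\varepsilon))}\Big).$$

Convexity cannot be dropped. Let $K\subset\mathbb R^2$ be the set where $\lfloor j|g|^2\rfloor$ is even. Given one query, $|g|^2$ still has a density, so the posterior probability of $K$ tends to $1/2$ as $j\to\infty$. By rotation invariance, $\mathrm{Adv}_K(1)\to0$. Yet two queries decide $K$.

The next example shows that Theorems 1 and 2 give the right number of queries for a constant advantage. The attack is a form of compressive binary search [6].

**Proposition 1.** *Let $n$ be a large power of two, and let $K=[-R,R]^n$ have Gaussian measure $1/2$. Then $b(K)=0$, $S_T(K)=O(T\log n/n)$ and $\mathrm{Adv}_K(1)=O(\log n/n)$. However, $O(n/\log n)$ AVG queries on $g$ achieve advantage $1/5$.*

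*Proof.* Let $\phi$ be the standard normal density and $\tau=\Pr[|g_1|>R]$. Then $1/2\le n\tau\le\ln2$, so $R^2=\Theta(\log n)$ and $\phi(R)=\Theta(R/n)$. Symmetry gives $b(K)=0$, and direct integration gives
$$M(K)=\frac{R\phi(R)}{1-\tau}\,I.$$
With Theorem 1, this proves the first three claims.

Let $s$ be the largest power of two not exceeding $R^2/32$. Query the sums of $n/s$ disjoint blocks of size $s$. Whenever a block of size above one has a sum of absolute value at least $R/2$, query both of its halves.

A fixed sum of at most $s/2^j$ coordinates reaches this threshold with probability at most $2e^{-4\cdot2^j}$. The expected number of queries is therefore at most
$$\frac ns\Big(1+\sum_{j\ge0}2^{j+2}e^{-4\cdot2^j}\Big)\le\frac{2n}s.$$

Let $E_i$ be the event that $g_i$ is the only coordinate outside $[-R,R]$ and that, in each dyadic block of size at most $s$ containing $i$, the other coordinates sum to less than $R/2$ in absolute value. These events are disjoint, and
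$$\Pr[E_i]\ge\tau\Big(\tfrac12-\sum_{j\ge0}2e^{-4\cdot2^j}\Big)\ge0.46\,\tau.$$
On $E_i$ the attacker reads $g_i$, so its posterior is $q=0$. Stopping after $100n/s$ queries loses probability at most $0.02$. Thus $\Pr[q=0]\ge1/5$, and the advantage $2\,\mathbb E(\tfrac12-q)_+$ is at least $1/5$. □

### 4.2 A universal attacker

By (1), the posterior after any queries is again Gaussian, and slices of convex sets are convex. So Theorem 1 applies at every stage of an attack. Either the moments of the current slices point to a useful query, or no $T$ further queries can help much.

Fix closed convex sets $K_1,\dots,K_k$ and $\eta\in(0,1)$. In the notation of (1), let
$$b_j=\mathbb E[1_{K_j}\xi\mid\text{view}],\qquad M_j=\mathbb E[1_{K_j}(I_V-\xi\xi^\top)\mid\text{view}].$$
Call the next query, a unit vector $u\in V$, *productive* if for some $j$
$$\langle b_j,u\rangle\ge\frac\eta4\qquad\text{or}\qquad u^\top M_ju\ge\frac\eta{4T}.$$

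**Lemma 3.** *For every attacker, the expected number of productive queries is at most*
$$\min\Big\{\frac{8kT^2}{\eta^2},\ \ \frac{4k}{\eta^2}+\frac{4T}\eta\sum_j\big(\mathrm{Inf}(K_j)+1\big)\Big\}.$$

*Proof.* Pad the attacker to $n$ orthonormal queries, and fix $K=K_j$. Let $q_t$ be the posterior probability of $K$ after $t$ queries. Let $c_t$ and $d_t$ be the values of $\langle b_j,u\rangle$ and $u^\top M_ju$ for query $t$. Conditionally on the past,
$$c_t=\mathbb E[q_ta_t],\qquad d_t=\mathbb E[q_t(1-a_t^2)].$$

The functions $1$, $a_t$ and $(1-a_t^2)/\sqrt2$ are orthonormal. By Bessel's inequality, the conditional variance of $q_t$ is at least $c_t^2+d_t^2/2$. Since $(q_t)$ is a martingale in $[0,1]$,

$$\mathbb E\sum_t\big(c_t^2+d_t^2/2\big)\le\tfrac14. \tag{8}$$

Each productive query contributes at least $\eta^2/(32T^2)$ to (8) for some $j$. This proves the first bound. Inequality (8) also shows that, for each $j$, at most $4/\eta^2$ queries have $c_t\ge\eta/4$ in expectation.

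It remains to count the queries with large $d_t$. Since $\sum_ta_t^2=|g|^2$,
$$\mathbb E\sum_td_t=\mathbb E[1_K(n-|g|^2)]=\mathrm{Inf}(K).$$
We bound the negative terms of this sum. Terms with $q_{t-1}=0$ vanish and are omitted.

Given the past and the event $K$, the answer $a_t$ has the log-concave density $q_t/q_{t-1}$ with respect to $\gamma$. Its mean is $c_t/q_{t-1}$ and its variance is at most 1. Hence $d_t\ge-c_t^2/q_{t-1}$.

The relative entropy of any law with respect to $\gamma$ is at least half its squared mean. Therefore
$$\frac{c_t^2}{2q_{t-1}}\le\mathbb E[q_t\ln q_t\mid\text{past}]-q_{t-1}\ln q_{t-1}.$$
Summing gives $\mathbb E\sum_tc_t^2/q_{t-1}\le-2q_0\ln q_0\le1$. Thus $\mathbb E\sum_t(d_t)_+\le\mathrm{Inf}(K)+1$, which proves the second bound. □

**Lemma 4** (cf. [8]). *If $K$ is an intersection of $r\ge2$ halfspaces, then $\mathrm{Inf}(K)\le O(\log r)$.*

*Proof.* We may assume that $K$ has nonempty interior. By the divergence theorem, $\mathrm{Inf}(K)=\sum_ih_iA_i$. Here $h_i$ is the signed distance of the hyperplane of facet $i$ from the origin, and $A_i\le\phi(h_i)$ is the Gaussian area of that facet.

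Put $R=\sqrt{2\ln r}\ge1$. By Lemma 1(5), the facets with $h_i\le R$ contribute at most $R(R+2)$. The others contribute at most $rR\phi(R)\le R$. □

Let $C_1$ be a sufficiently large absolute constant. Define
$$N(T)=\lceil C_1\varepsilon^{-6}T^2\rceil.$$
If $f$ is a maximum of $r\ge2$ affine functions, define instead
$$N(T)=\lceil C_1\varepsilon^{-6}\,T\min\{T,\log r\}\rceil.$$
For the maximum of the database, $r=n$.

> **Algorithm 1: Universal attacker** $(T,\varepsilon)$
>
> Set $\zeta=\varepsilon/4$, $k=\lceil2/\zeta\rceil$ and $\eta=\zeta/(25k)$.
>
> By sampling the prior, choose $z_1,\dots,z_k$ that cut the line into intervals of probability at most $\zeta$. Put $K_j=K_{z_j}$.
>
> Repeat at most $N(T)$ times:
>
> 1. By sampling (1), compute estimates $\hat b_j,\hat M_j$ within $\eta/(8T)$ of $b_j,M_j$, in Euclidean and operator norm.
> 2. If some $|\hat b_j|>\eta/2$, query the direction of $\hat b_j$.
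> 3. Otherwise, if some $\hat M_j$ has an eigenvalue above $\eta/(2T)$, query its eigenvector.
> 4. Otherwise, stop.

**Theorem 3.** *For every Gaussian prior and secret $f$ as in Section 2, and every $\varepsilon\in(0,1)$, Algorithm 1 runs in time polynomial in $n$ and $1/\varepsilon$. It makes at most $N(T)$ weighted queries, and its leakage is at least $\mathrm{Leak}(T)-\varepsilon$.*

*The same leakage guarantee is achievable with $O(N(T)\log(2n\kappa/\varepsilon))$ AVG queries, where $\kappa$ is the condition number of $\Sigma$.*

*Proof.* There are at most $n$ queries. The entries of $1_{K_j}\xi$ and $1_{K_j}(I_V-\xi\xi^\top)$ have bounded second moments, and empirical quantiles give the $z_j$. So polynomially many samples make all estimates accurate, except with probability $\zeta$.

Consider an ideal run, in which inaccurate estimates are replaced by exact values and the limit $N(T)$ is removed. Each query of this run has $\langle b_j,u\rangle\ge3\eta/8$ or $u^\top M_ju\ge3\eta/(8T)$ for some $j$, so it is productive.

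We have $k=O(1/\varepsilon)$ and $\eta=\Theta(\varepsilon^2)$. Lemmas 3 and 4 therefore bound the expected number of queries by $\zeta N(T)$. By Markov's inequality, the real and ideal runs differ with probability at most $2\zeta$. The posterior depends only on the queries and answers, so their leakages differ by at most $2\zeta$.

Let $\mathcal U$ be the final view of the ideal run. At that point $|b_j|\le\eta$ and all eigenvalues of $M_j$ are at most $\eta/T$. Let $\mathcal A$ be the view of any $T$-query attacker on the same database, using independent coins. Given $\mathcal U$, this attacker makes at most $T$ queries to $\xi$. Theorem 1, applied in $V$, gives

$$\mathbb E\big|\Pr[K_j\mid\mathcal U,\mathcal A]-\Pr[K_j\mid\mathcal U]\big|\le25\eta=\zeta/k. \tag{9}$$

By (2), Jensen's inequality and (9), the leakage of $\mathcal A$ is at most
$$\zeta+\mathbb E\max_j\big|\Pr[K_j\mid\mathcal U,\mathcal A]-\gamma(K_j)\big|\le2\zeta+\mathbb E\max_j\big|\Pr[K_j\mid\mathcal U]-\gamma(K_j)\big|.$$
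The last expectation is at most the leakage of the ideal run. The total loss is at most $4\zeta=\varepsilon$.

For AVG queries, put $\rho=\eta/(32T)$. Round the weights $\Sigma^{-1/2}u$ to integer multiples of $\rho/\sqrt{n\|\Sigma\|}$. This moves $u$ by at most $\rho$, and by at most $2\rho$ after projecting to $V$ and normalizing. Since $|b_j|\le1$ and $\|M_j\|\le1$, the rounded query is still productive.

Its integer coefficients have $O(\log(2n\kappa/\varepsilon))$ bits. Its answer can be computed from one subset sum for each bit of their positive and negative parts. For the analysis, regard the rounded query as asked first and the subset sums as asked next. Lemma 3 allows such extra queries, so the bound on the number of rounds is unchanged. □

**Bounded domains.** Suppose the Gaussian prior is conditioned on a closed convex set $Q$ of Gaussian probability $p_Q>0$, such as the event $x\in[\alpha,\beta]^n$. Take the quantiles under this prior. Run Algorithm 1 on the sets $Q$ and $Q\cap K_j$, with $\eta$ multiplied by $p_Q/2$.

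Let $q_Q,q_j$ be the Gaussian posteriors of these sets given $\mathcal U$, and let $q_Q',q_j'$ be those given $(\mathcal U,\mathcal A)$. Under the conditioned prior, the left side of (9) equals
$$\frac1{p_Q}\,\mathbb E\Big|q_j'-q_Q'\frac{q_j}{q_Q}\Big|\le\frac{\mathbb E|q_j'-q_j|+\mathbb E|q_Q'-q_Q|}{p_Q}\le\frac\zeta k.$$
Conditioning multiplies the expected number of queries by at most $1/p_Q$. So the quadratic bound of Theorem 3 holds for this prior, with an extra factor polynomial in $1/p_Q$ in queries and time.

### 4.3 Simulatable auditor in the partial disclosure model

We return to the untruncated prior. By Theorem 3, an auditor only needs to test itself against Algorithm 1, and it can do so on simulated databases.

> **Algorithm 2: Simulatable auditor** $(\theta,\varepsilon,\delta)$
>
> 1. For $T=1,\dots,n$, estimate the leakage of Algorithm 1 with parameters $(T,\varepsilon)$ within $\varepsilon$. Allow a total failure probability of $\delta/2$.
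> 2. Find the first $T$ whose estimate exceeds $\theta-2\varepsilon$, and set $T^*=T-1$. If there is none, set $T^*=0$.
> 3. Answer the first $T^*$ queries, whatever they are, and deny the rest.

**Theorem 4.** *Let the Gaussian prior and $f$ be as in Section 2, and let $0<3\varepsilon<\theta<1/2$ and $\delta\in(0,1)$. Algorithm 2 is simulatable and computes $T^*$ in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$.*

1. *With probability at least $1-\delta/2$, we have $\mathrm{Leak}(T^*)\le\theta$, while Algorithm 1 achieves leakage above $\theta-3\varepsilon$ with at most $N(T^*+1)$ weighted queries.*
2. *Let $\lambda\in(0,1]$, $\omega\ge1$, $\theta=\lambda\delta/(8\omega)$ and $\varepsilon=\theta/6$. Then the auditor is $(\lambda,\delta,\omega)$-private. On the event in part 1, every $(\theta/4,\theta/8,2)$-private auditor denies one of the queries of that attack with probability at least $\theta/8$.*

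*Proof.* The budget does not depend on the database, so the auditor is simulatable.

To estimate a leakage, sample a database and run Algorithm 1 on it. Then compare the empirical distribution functions of $f$ under the prior and under the posterior (1). Averaging over repetitions reaches the required accuracy with polynomially many samples, by the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities.

Suppose that all estimates are accurate. Reading every record gives $\mathrm{Leak}(n)\ge1/2$, so by Theorem 3 some $T$ is found in step 2. If $T^*\ge1$, its estimate is at most $\theta-2\varepsilon$, and Theorem 3 gives $\mathrm{Leak}(T^*)\le\theta$. This is trivial for $T^*=0$. The estimate for $T^*+1$ exceeds $\theta-2\varepsilon$, which proves part 1.

For part 2, a breach changes the probability of an interval by more than $\lambda/(2\omega)$. It therefore forces $\Delta>\lambda/(4\omega)$. The successive values of $\Delta$ form a nonnegative submartingale. Given accurate estimates, Doob's inequality bounds the probability of a breach by $4\omega\theta/\lambda=\delta/2$. Adding the failure probability of the estimates proves privacy.

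Finally, if all its queries are answered, the attack in part 1 has $\mathbb E\Delta>\theta/2$. So $\Delta>\theta/4$ with probability above $\theta/4$. In that case two complementary half-lines change probability by more than $\theta/4$, and one of them has prior probability at least $1/2$. This is a $(\theta/4,2)$-breach. An auditor that allows such a breach with probability at most $\theta/8$ must deny a query with probability at least $\theta/8$. □

In terms of leakage, the comparison in Theorem 4 loses only an arbitrarily small additive term. In terms of Definition 2, it is a comparison with auditors that have stricter privacy parameters.

## 5 Conclusion

For convex secrets of Gaussian data, exact answers to adaptive linear queries compose, and two moments of the secret event control all such attacks. This makes the safe query budget efficiently computable up to a quadratic loss, and up to a logarithmic factor for the maximum, at any fixed additive error in leakage.

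We have not optimized the dependence on that error, which is too large for direct practical use. We also do not know whether the quadratic loss is necessary for efficient attackers, or which non-Gaussian priors admit a composition theorem.

## References

1. R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta: Noiseless database privacy. In ASIACRYPT, 2011.
2. G. Blanc, J. Lange, and L.-Y. Tan: Constructive derandomization of query algorithms. arXiv:1912.03042, 2019.
3. G. Blanc, J. Lange, and L.-Y. Tan: Query strategies for priced information, revisited. In SODA, 2021.
4. H. J. Brascamp and E. H. Lieb: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal., 22:366–389, 1976.
5. V. Chernozhukov, D. Chetverikov, and K. Kato: Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
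6. M. A. Davenport and E. Arias-Castro: Compressive binary search. In ISIT, 2012.
7. A. De, S. Nadimpalli, and R. A. Servedio: Convex influences. In ITCS, 2022. arXiv:2109.03107.
8. A. De, S. Nadimpalli, and R. A. Servedio: Gaussian approximation of convex sets by intersections of halfspaces. In FOCS, 2024. arXiv:2311.08575.
9. M. Fradelizi: Sections of convex bodies through their centroid. Arch. Math., 69:515–522, 1997.
10. K. Kenthapadi, N. Mishra, and K. Nissim: Simulatable auditing. In PODS, pp. 118–127, 2005.
11. D. Kifer and A. Machanavajjhala: Pufferfish: A framework for mathematical privacy definitions. ACM Trans. Database Syst., 39(1), 2014.
12. A. R. Klivans, R. O'Donnell, and R. A. Servedio: Learning geometric concepts via Gaussian surface area. In FOCS, 2008.
13. L. Lovász and S. Vempala: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 30:307–358, 2007.
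14. S. U. Nabar, B. Marthi, K. Kenthapadi, N. Mishra, and R. Motwani: Towards robustness in query auditing. In VLDB, pp. 151–162, 2006.
15. R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio: Every decision tree has an influential variable. In FOCS, 2005.
16. G. Pisier: Probabilistic methods in the geometry of Banach spaces. In Probability and Analysis, Lecture Notes in Mathematics 1206. Springer, 1986.
17. T. V. Thong and L. Buttyán: Query auditing for protecting max/min values of sensitive attributes in statistical databases. In TrustBus, 2012.
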